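# A Short Proof of the Two-Budget Minimax Rate for Treatment Contrasts with Discrete Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of a recent minimax theorem for the population-weighted treatment contrast with binary treatment, binary outcome, and a covariate taking $d\ge2$ values. The data are $n\ge1$ complete records and $m\ge0$ records without outcomes. All are drawn independently from one population whose propensities lie in $[\epsilon,1-\epsilon]$, for a known $\epsilon\in(0,1/4]$. The theorem states that the minimax squared-error risk has order
$$
\min\left\{1,\ \frac1{n\epsilon}+\left[\frac{d}{(n+m)\epsilon\log(e+n\epsilon)}\right]^2\right\},
$$
with constants free of all four indices, and that a deterministic estimator attains this order. Our upper bound applies one explicit count weight, read off from the cosine series, to every cell. Our lower bound stays in the fixed-size experiment and extrapolates the bias of a rule to a cell with no treated mass. It shows that the capped many-cell term already bounds from below, up to a constant, the worst-case squared bias of every rule with values in $[-1,1]$.

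## 1 Introduction

This paper reproves the main theorem of the manuscript [S], which determines how precisely a treatment contrast can be estimated when only some records carry an outcome. Treatment and outcome are binary, the covariate has $d$ values, and propensities lie between $\epsilon$ and $1-\epsilon$. The rate has a rare-label term $1/(n\epsilon)$, governed by the complete records, and a many-cell term, governed by all $n+m$ records. Its constants are uniform in every index, including $\epsilon$.

The argument in [S] is long. Its upper bound uses a pilot sample to choose between a Chebyshev estimator and an inverse-count estimator, and treats light and heavy cells separately. Its lower bound obtains priors from approximation duality and Markov's polynomial inequality. It then compares Poisson mixtures in total variation, proves concentration of the normalized target, and transfers the result to fixed sample sizes.

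Two observations replace these steps.

- **(One weight for all cells.)** For each $L>0$ there is an explicit sequence $g$ such that, for $K\sim\operatorname{Poi}(\lambda)$ and every $\lambda>0$,
$$
1-\lambda\,\mathbb E g(K)=e^{-\lambda}\,\frac{2(1-\cos\sqrt{L\lambda})}{L\lambda}.
$$
The logarithmic gain then follows from $|\cos|\le1$, and cells need not be classified.

- **(Extrapolation of the bias.)** Switch the treated outcome in one cell. The resulting change in the bias of a rule is a rational function of that cell's treated mass. At treated mass zero, the switch moves the target but not the law of the data. Lagrange weights express this value, up to a small error, through masses that satisfy overlap. Summing over cells gives the many-cell lower bound.

Theorem 1 is the theorem of [S] over its full range of indices, with a simpler attaining estimator. Proposition 1 shows that the original estimator also satisfies it, so the original statement is recovered as well. The proofs use only elementary probability and the residue theorem.

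Section 2 reviews earlier work, and Section 3 fixes the model. Section 4 states the results, Section 5 explains the estimator, and Section 6 discusses scope. The appendices contain the lemmas and the proofs of the main results.

## 2 Related work

The closest work is [S, Theorem 1], which contains the only earlier proof of the overlap-uniform statement that we know. We keep its product form for the cell statistic, its averaging over Poisson sample lengths, and its causal argument. We also keep the shape of its hard instances: arm masses affine in one parameter, a reservoir cell, and outcomes set by the signs of a signed measure. No result of [S] is assumed.

For $m=0$ and fixed overlap, Zeng et al. [2024, Theorems 1–2] bound the plug-in risk by a multiple of $n^{-1}+d^2/n^2$. They prove a lower bound of order $n^{-1}+d^2/(n\log n)^2$ when $d\lesssim n\log n$, already using a one-parameter affine family of cells. Tan and Syrgkanis [2026, Section 6.2] report a hybrid estimator that closes this gap. According to [S], the two-sample rate at fixed overlap is due to CausalSmith [2026, Theorem 4]. The constants in these minimax comparisons may depend on $\epsilon$. Ma et al. [2022] use Chebyshev approximation of a reciprocal in off-policy evaluation. The general method of polynomial approximation and moment matching for large alphabets is developed by Jiao et al. [2015] and Wu and Yang [2016].

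Our weight follows an idea of Orlitsky, Suresh, and Wu [2016]: encode a count estimator by an entire function that has controlled derivatives at zero and approximates well on the whole half-line. The function $2(1-\cos\sqrt y)/y$ used here is the large-degree scaling limit of the Chebyshev residual in [S].

The tools in our lower bound also have precedents. Lagrange weights at square nodes are those of Richardson extrapolation, and our error bound is Hermite's contour formula. Explicit priors built from interpolation weights occur in Valiant and Valiant [2010] and Adibi and Krysta [2026]. Polyanskiy and Wu [2019] use complex analysis for related estimation problems. Changing one cell at a time is the usual hybrid argument, and our two-point bound is the Cauchy–Schwarz argument behind the inequality of Brown and Low [1996].

## 3 Sampling model, target, and causal meaning

Logarithms are natural. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide only numerical constants. Throughout, $n\ge1$, $m\ge0$, and $d\ge2$ are integers, and $0<\epsilon\le1/4$. All four indices are known.

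Let $P$ be a law of $(X,A,Y)$ on $\{1,\dots,d\}\times\{0,1\}^2$, with marginal $P_{XA}$. Write
$$
p_j=P(X=j),\qquad s_{aj}=P(X=j,A=a),\qquad \mu_{aj}=P(Y=1\mid X=j,A=a),
$$
with $\mu_{aj}=0$ when $s_{aj}=0$.

**Assumption 1** (Overlap). For all $a$ and $j$, $s_{aj}\ge\epsilon p_j$.

Equivalently, every occupied cell has propensity in $[\epsilon,1-\epsilon]$. Let $\mathcal M_{d,\epsilon}$ be the class of such laws.

**Assumption 2** (Independent samples). The data are $\mathcal D\sim P^{\otimes n}\otimes P_{XA}^{\otimes m}$.

**Definition 1** (Target and minimax risk). Set
$$
\tau(P)=\sum_{j=1}^d p_j(\mu_{1j}-\mu_{0j}),\qquad
R(n,m,d,\epsilon)=\inf_T\sup_{P\in\mathcal M_{d,\epsilon}}\mathbb E_P\big(T(\mathcal D,U)-\tau(P)\big)^2 .
$$
The infimum is over Borel rules, and $U$ is an independent uniform seed.

Since $|\tau(P)|\le1$, clipping to $[-1,1]$ never increases the loss. The infimum may therefore be restricted to rules with values in $[-1,1]$.

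**Definition 2** (Compatible extension). A law $H$ of $(X,A,Y,Y_0,Y_1)$, with binary $Y_0,Y_1$, is *compatible* with $P$ if its $(X,A,Y)$-marginal is $P$, if $Y=Y_A$ almost surely, and if $(Y_0,Y_1)$ is independent of $A$ given $X$.

## 4 Minimax precision under two budgets

Put
$$
S=n\epsilon,\qquad N=n+m,\qquad \ell=\log(e+S),\qquad x=\frac d{N\epsilon\ell},\qquad r=\min\{1,\ S^{-1}+x^2\}.
$$

**Algorithm 1** (Cosine-weighted estimator $\widehat\tau$).

1. Set $u=n/4$, $t=N/4$, $L=\ell/8$, and
$$
g(k)=\frac1{k+1}+\frac{2(-1)^kL^{k+1}\,k!}{(2k+4)!},\qquad k=0,1,2,\dots \tag{1}
$$

2. List the records, complete ones first. Fix $i,i'\ge0$ with $i\le n$ and $i+i'\le N$. Let $Z_{aj}$ count the records equal to $(j,a,1)$ among the first $i$. Let $K_{aj}$ count those with $(X,A)=(j,a)$ among the next $i'$. With $\gamma_{aj}=g(K_{aj})$, define $F=F(i,i')$ by
$$
V_{aj}=\frac{Z_{aj}}u\big(1+K_{1-a,j}\,\gamma_{aj}\big),\qquad
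F=\operatorname{clip}_{[-1,1]}\sum_{j=1}^d(V_{1j}-V_{0j}). \tag{2}
$$

3. Output
$$
\widehat\tau=\sum_{i=0}^n\sum_{i'=0}^{N-i}e^{-u-t}\,\frac{u^i\,t^{i'}}{i!\,i'!}\,F(i,i').
$$

**Theorem 1** (Uniform minimax rate). *There are numerical constants $0<c\le C<\infty$ such that the following holds for all integers $n\ge1$, $m\ge0$, $d\ge2$ and all $0<\epsilon\le1/4$.*

- **(Estimator.)** *The rule $\widehat\tau$ is deterministic, Borel measurable, and takes values in $[-1,1]$.*
- **(Risk.)**
$$
c\,r\le R(n,m,d,\epsilon)\le\sup_{P\in\mathcal M_{d,\epsilon}}\mathbb E_P\big(\widehat\tau-\tau(P)\big)^2\le C\,r .
$$
- **(Causal meaning.)** *Each $P\in\mathcal M_{d,\epsilon}$ has a compatible extension, and every compatible extension $H$ satisfies $\mathbb E_H[Y_1-Y_0]=\tau(P)$.*

The lower bound has two parts. Both hold over the whole index range of Theorem 1.

**Theorem 2** (Rare-label floor). $R(n,m,d,\epsilon)\ge\frac1{36}\min\{1,S^{-1}\}$.

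**Theorem 3** (Many-cell bias floor). *There is a numerical constant $c>0$ such that every Borel rule $T(\mathcal D,U)$ with values in $[-1,1]$ satisfies*
$$
\sup_{P\in\mathcal M_{d,\epsilon}}\big|\mathbb E_PT-\tau(P)\big|\ge c\min\{1,x\}.
$$

## 5 The attaining estimator

In (2), the factor $Z_{aj}/u$ estimates $s_{aj}\mu_{aj}$. The second factor should estimate $p_j/s_{aj}=1+s_{1-a,j}/s_{aj}$, so $\gamma_{aj}$ should estimate $1/\lambda$, where $\lambda=ts_{aj}$.

The usual choice $1/(K_{aj}+1)$ has relative bias $e^{-\lambda}$. The second term of (1) reduces this to at most $4/(L\lambda)$. By overlap, each cell then has bias $O(1/(N\epsilon L))$. The added term is at most $e^L$ and decays in $k$, so its variance is affordable when $L$ is a small multiple of $\ell$. This is why the logarithm involves $n\epsilon$ rather than $N\epsilon$.

The theorem in [S] names a particular estimator, which also has the form (2). We restate it so that its guarantee is covered too.

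**Algorithm 2** (Three-pool estimator of [S]).

1. If $S<e^{4096}$, output $0$. Otherwise split the complete records, in order, into three pools. The first has $h_0=\lfloor n/3\rfloor$ records, the second has $\lfloor(n-h_0)/2\rfloor$, and the third has the rest. Append the first $\lfloor m/2\rfloor$ auxiliary records to the second pool and the others to the third. Call the final sizes $h_0\le h_1\le h_2$.

2. Set $(u,t_p,t)=(h_0,h_1,h_2)/8$, $L=\lfloor(\log S)/1024\rfloor$, $k_0=2^{18}L$, and $D=4k_0t/t_p$. (In [S], $D$ is written $tB$.) With $\mathsf T_L$ the Chebyshev polynomial, define
$$
E_L(z)=\frac{1-\mathsf T_L(1-2z)}{2L^2z},\qquad \frac{1-E_L(z)}z=\sum_{h=0}^{L-2}c_hz^h .
$$

3. Count $Z_{aj}$ in a prefix of the first pool. Let $J_{aj}$ and $K_{aj}$ count $(X,A)=(j,a)$ in prefixes of the second and third pools. Writing $(k)_h$ for the falling factorial, form $F$ by (2) with
$$
\gamma_{aj}=\begin{cases}\sum_h c_h\,(K_{aj})_h/D^{h+1},&J_{aj}\le k_0,\\ 1/(K_{aj}+1),&J_{aj}>k_0.\end{cases}
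$$

4. Output the mean of $F$ over independent Poisson prefix lengths with means $u,t_p,t$, using the value $0$ whenever a prefix exceeds its pool.

**Proposition 1** (The original estimator). *Theorem 1 remains true when $\widehat\tau$ is the output of Algorithm 2.*

Neither Algorithm 2 nor Proposition 1 is used in proving Theorems 1–3.

## 6 Discussion and limitations

Theorem 3 attributes the many-cell term to bias for every rule with values in $[-1,1]$. Working with bias is also what shortens the proof. Bias can be averaged over a prior directly, so the target need not concentrate, and the normalizing constant is handled by Jensen's inequality.

We reprove only the main theorem of [S]. Its exact-marginal comparison and its sequence criteria are not revisited. Our constants are not optimized, and we make no claim about the numerical performance of Algorithm 1.

# Appendices

## A Causal identification

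**Lemma 1** (Existence and identification). *The causal clause of Theorem 1 holds.*

*Proof.* Draw $X$ with probabilities $p_j$. Given $X=j$, draw $A,Y_0,Y_1$ as independent Bernoulli variables with means $s_{1j}/p_j$, $\mu_{0j}$, and $\mu_{1j}$. Set $Y=Y_A$. This extension is compatible.

Now let $H$ be any compatible extension. If $p_j>0$, then $s_{aj}>0$ by overlap, and
$$
\mu_{aj}=\mathbb E_H[Y_a\mid X=j,A=a]=\mathbb E_H[Y_a\mid X=j].
$$
Multiply by $p_j$, sum over $j$, and subtract the two arms. ∎

## B Risk bounds for count weights

Write $g_0(k)=1/(k+1)$.

**Lemma 2** (Poisson weight moments). *Let $\lambda,L>0$, let $K\sim\operatorname{Poi}(\lambda)$, and let $g$ be given by (1). Then:*

(a) $\lambda\,\mathbb Eg_0(K)=1-e^{-\lambda}$ *and* $(\lambda+\lambda^2)\,\mathbb E[g_0(K)^2]+\lambda^3\operatorname{Var}g_0(K)\le7$;

(b) $1-\lambda\,\mathbb Eg(K)=2e^{-\lambda}(1-\cos\sqrt{L\lambda})/(L\lambda)$;

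(c) $(\lambda^2+\lambda^3+\lambda^4)\,\mathbb E[(g(K)-g_0(K))^2]\le3e^{2L}$.

*Proof.* Shifting the index in the Poisson series gives, for every integer $i\ge1$,
$$
\lambda^i\,\mathbb E\frac{K!}{(K+i)!}=\Pr(K\ge i)\le1. \tag{3}
$$

1. The case $i=1$ gives the mean in (a). It also gives $\lambda\,\mathbb E[g_0(K)^2]\le1$, since $g_0^2\le g_0$. Next,
$$
g_0(k)^2\le\frac{2\,k!}{(k+2)!},\qquad g_0(k)^2\le\frac{k!}{(k+2)!}+\frac{3\,k!}{(k+3)!}.
$$
By (3), the first inequality gives $\lambda^2\,\mathbb E[g_0(K)^2]\le2$. The second gives
$$
\lambda^3\operatorname{Var}g_0(K)\le\lambda+3-\lambda(1-e^{-\lambda})^2\le3+2\lambda e^{-\lambda}\le4 .
$$

2. With $y=L\lambda$, the cosine series gives
$$
\lambda\,\mathbb E[g(K)-g_0(K)]=e^{-\lambda}\sum_{k\ge0}\frac{2(-1)^ky^{k+1}}{(2k+4)!}
=e^{-\lambda}\Big(1-\frac{2(1-\cos\sqrt y)}y\Big).
$$
Adding the mean in (a) proves (b).

3. We have $L^{k+1}\le e^L(k+1)!$ and $(2k+4)!\ge4\,(k+1)!\,(k+3)!$. Hence
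$$
(g(k)-g_0(k))^2\le\Big(\frac{e^L\,k!}{2\,(k+3)!}\Big)^2\le\frac{e^{2L}\,k!}{(k+4)!}.
$$
Apply (3) with $i=2,3,4$ to obtain (c). ∎

**Lemma 3** (Risk of a weighted contrast). *Let $P\in\mathcal M_{d,\epsilon}$ and $0<u\le t$. Suppose:*

- **(Counts.)** *$Z_{aj}\sim\operatorname{Poi}(us_{aj}\mu_{aj})$ and $K_{aj}\sim\operatorname{Poi}(ts_{aj})$. The variables $Z_{aj}$ and the pairs $(K_{aj},\gamma_{aj})$ are mutually independent.*
- **(Weights.)** *Whenever $\lambda=ts_{aj}>0$,*
$$
\lambda\,|1-\lambda\,\mathbb E\gamma_{aj}|\le\beta,\qquad
(\lambda^2+\lambda^3+\lambda^4)\,\mathbb E[(\gamma_{aj}-g_0(K_{aj}))^2]\le\Gamma. \tag{4}
$$
- **(Scales.)** *$u\gtrsim n$, $t\gtrsim N$, $\beta\lesssim1/\ell$, and $\Gamma\lesssim\sqrt S/\ell$.*

*Then the statistic $F$ in (2) satisfies $\mathbb E(F-\tau(P))^2\lesssim S^{-1}+x^2$.*

*Proof.* Null cells contribute zero. Fix an arm and an occupied cell, drop the subscripts, and write $K'=K_{1-a,j}\sim\operatorname{Poi}(t(p-s))$. We have $s\le p$, and overlap gives $tp\le\lambda/\epsilon$.

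1. *Bias.* By independence, $\mathbb EV=s\mu+(p-s)\mu\lambda\,\mathbb E\gamma$. Therefore
$$
|\mathbb EV-p\mu|=(p-s)\mu\,|1-\lambda\,\mathbb E\gamma|\le\frac{p\beta}\lambda\le\frac\beta{t\epsilon}.
$$

2. *Variance.* Independent variables satisfy
$$
\operatorname{Var}(\xi\gamma)=\operatorname{Var}(\xi)\,\mathbb E[\gamma^2]+(\mathbb E\xi)^2\operatorname{Var}\gamma .
$$
Take $\xi=ZK'/u$. The same identity, applied to $Z/u$ and $K'$, gives
$$
\operatorname{Var}\xi\le\frac su(t^2p^2+tp)+s^2tp\le\frac{2p}{u\epsilon}(\lambda+\lambda^2).
$$
Also $(\mathbb E\xi)^2\le p^2\lambda^2\le p\lambda^3/(u\epsilon)$. Split $\gamma$ into $g_0(K)$ and $\gamma-g_0(K)$. Lemma 2(a) and (4) then yield
$$
\operatorname{Var}(\xi\gamma)\le\frac{2p}{u\epsilon}\Big[(\lambda+\lambda^2)\,\mathbb E[\gamma^2]+\lambda^3\operatorname{Var}\gamma\Big]
\le\frac{2p}{u\epsilon}\Big(14+\frac{2\Gamma}\lambda\Big).
$$
Since $V=Z/u+\xi\gamma$ and $\operatorname{Var}(Z/u)\le p/u$,
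$$
\operatorname{Var}V\lesssim\frac1{u\epsilon}\Big(p+\frac\Gamma{t\epsilon}\Big).
$$

3. *Summation.* Distinct cells are independent, so for each arm
$$
\mathbb E\Big(\sum_jV_{aj}-\sum_jp_j\mu_{aj}\Big)^2
\lesssim\Big(\frac{d\beta}{t\epsilon}\Big)^2+\frac1{u\epsilon}+\frac{d\,\Gamma}{ut\epsilon^2}
\lesssim x^2+\frac1S+\frac x{\sqrt S}\lesssim x^2+\frac1S .
$$
Subtracting the two arms costs a factor of at most four, and clipping does not increase the loss. ∎

## C Extrapolation lemmas for the lower bound

For an integer $q\ge2$, define nodes and their Lagrange weights at zero by
$$
\mathcal N=\{1,4,9,\dots,q^2\}\cup\{2,3\},\qquad
w_v=\prod_{v'\in\mathcal N\setminus\{v\}}\frac{v'}{v'-v},\qquad W=\sum_{v\in\mathcal N}|w_v|.
$$
The two extra nodes keep $\sum_v v|w_v|$ bounded as $q$ grows.

**Lemma 4** (Extrapolation to zero). *There is a numerical constant $C_0$ such that, for every $q\ge2$:*

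(a) $1\le W\le\sum_vv|w_v|\le C_0$;

(b) *every function $f$ holomorphic on a neighborhood of $\{|z|\le10q^2\}$ satisfies*
$$
\Big|f(0)-\sum_vw_vf(v)\Big|\le9^{-q}\max_{|z|=10q^2}|f(z)| .
$$

*Proof.*

1. Lagrange weights sum to one, so $W\ge1$. For $1\le i\le q$, factoring $k^2-i^2=(k-i)(k+i)$ gives
$$
\prod_{1\le k\le q,\ k\ne i}\frac{k^2}{|k^2-i^2|}=\frac{2\,(q!)^2}{(q-i)!\,(q+i)!}\le2 .
$$
Hence $i^2|w_{i^2}|\le12\,i^2/|(i^2-2)(i^2-3)|$, which is summable in $i$. The remaining weights satisfy
$$
|w_2|,\ |w_3|\le3\prod_{k\ge2}\frac{k^2}{k^2-3}<\infty .
$$
None of these bounds depends on $q$, which proves (a).

2. The function $z^{-1}f(z)\prod_v v/(v-z)$ has residue $f(0)$ at $0$ and residue $-w_vf(v)$ at $v$. Integrate it over $|z|=10q^2$. On that circle each of the $q+2$ factors $v/(v-z)$ has modulus at most $1/9$, which proves (b). ∎

We now define the hard laws. Let
$$
0<b\le\frac{\ell}{80N\epsilon q^2},\qquad \alpha=2\epsilon b. \tag{5}
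$$
Give each cell $j<d$ a parameter $(v_j,y_j)\in\mathcal N\times\{0,1\}$. With $\delta_{(j,a,y)}$ a unit point mass, set $P=\nu/Q$, where
$$
\begin{aligned}
\nu&=\delta_{(d,0,0)}+\delta_{(d,1,0)}+\sum_{j<d}\Big[(b+\alpha v_j)\,\delta_{(j,0,0)}+\alpha v_j\,\delta_{(j,1,y_j)}\Big],\\
Q&=2+\sum_{j<d}(b+2\alpha v_j).
\end{aligned} \tag{6}
$$
Cell $d$ has propensity $1/2$. Cell $j<d$ has propensity $2\epsilon v_j/(1+4\epsilon v_j)$, which lies in $[\epsilon,1/2]$ because $v_j\ge1$ and $\epsilon\le1/4$. Thus
$$
P\in\mathcal M_{d,\epsilon},\qquad \tau(P)=\frac1Q\sum_{j<d}y_j(b+2\alpha v_j).
$$

For a rule $T$, write $B(P)=\mathbb E_PT-\tau(P)$ for its bias.

**Lemma 5** (Switching one cell). *Assume (5), and let $T$ take values in $[-1,1]$. Fix $j<d$ and the parameters of all other cells. Let $P_{v,y}$ be the law (6) with $(v_j,y_j)=(v,y)$, and let $Q_j=Q-2\alpha v_j$, which does not depend on $(v_j,y_j)$. Then*
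$$
\sum_{v\in\mathcal N}w_v\big[B(P_{v,0})-B(P_{v,1})\big]\ge\frac b{Q_j}-81\,q^2e^{2\ell}\,9^{-q}\,b .
$$

*Proof.* Averaging over $U$ preserves the bias and the range of $T$, so assume $T=T(\mathcal D)$.

1. *Continuation.* Let $\nu_0$ be the measure $\nu$ with $v_j=0$. It is nonnegative, has mass $Q_j\ge2$, and does not depend on $y_j$. For complex $z$, define the table
$$
P_{z,y}=\frac{\nu_0+\alpha z\,(\delta_{(j,0,0)}+\delta_{(j,1,y)})}{Q_j+2\alpha z}.
$$
Its $(X,A)$-marginal $\overline P_z$ does not depend on $y$. Summing over the finitely many data sets, put
$$
f(z)=\sum_{\mathcal D}T(\mathcal D)\,\Big[\big(P_{z,0}^{\otimes n}-P_{z,1}^{\otimes n}\big)\otimes\overline P_z^{\otimes m}\Big](\mathcal D)+\frac{b+2\alpha z}{Q_j+2\alpha z}.
$$
Then $f(v)=B(P_{v,0})-B(P_{v,1})$ for $v\in\mathcal N$. Since $P_{0,0}=P_{0,1}$, we also have $f(0)=b/Q_j$.

2. *Size of the tables.* Put $\eta=10q^2\alpha$. By (5) and $\ell\le1+S\le2N$,
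$$
\eta\le\frac\ell{4N}\le\frac12 .
$$
On the disc $|z|\le10q^2$ we have $|Q_j+2\alpha z|\ge Q_j-2\eta\ge1$, so the rational function $f$ has no pole there. Let $\|\cdot\|$ be the sum of the moduli of a table's entries. On the same disc,
$$
\|\overline P_z\|\le\|P_{z,y}\|\le\frac{Q_j+2\eta}{Q_j-2\eta}\le1+4\eta\le e^{\ell/N},
\qquad \|P_{z,0}-P_{z,1}\|\le2\eta .
$$

3. *Size of $f$.* The norm is multiplicative under tensor products. Replacing the $n$ complete-record factors one at a time therefore bounds the sum in $f$ by $2n\eta e^\ell$. Since $n\eta=20Sq^2b$ and $S\le e^\ell$,
$$
|f(z)|\le2n\eta e^\ell+b+2\eta\le b\,(1+80Sq^2e^\ell)\le81\,q^2e^{2\ell}\,b .
$$
Lemma 4(b) completes the proof. ∎

Only the $n$ complete records can register the switch. That is why step 3 produces $S=n\epsilon$, and why $q\asymp\ell$ nodes will suffice for every $m$.

## D Proofs of the main results

### Proof of Theorem 1

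1. *Range.* The rule $\widehat\tau$ is a function on a finite set, hence Borel. It combines numbers in $[-1,1]$ with nonnegative weights of total at most one, so $|\widehat\tau|\le1$. If $S<1$, then $r=1$ and the risk is at most $4r$. Assume $S\ge1$ in steps 2 and 3.

2. *Poisson counts.* Take an infinite i.i.d. sequence from $P$. Realize $\mathcal D$ as its first $N$ terms, with outcomes erased after position $n$. Draw $I\sim\operatorname{Poi}(u)$ and $I'\sim\operatorname{Poi}(t)$ independently of each other and of the sequence. Compute $F=F(I,I')$ from the infinite sequence.

   By Poisson splitting, the counts are distributed as in Lemma 3. Lemma 2 gives (4) with
$$
\beta=\frac4L=\frac{32}\ell,\qquad \Gamma=3e^{\ell/4}\le\frac{12e^{\ell/2}}\ell\le\frac{24\sqrt S}\ell .
$$
Hence $\mathbb E(F-\tau(P))^2\lesssim S^{-1}+x^2$.

3. *Averaging.* Let $\mathcal E=\{I\le n,\ I+I'\le N\}$, so that $\widehat\tau=\mathbb E[F\mathbf 1_{\mathcal E}\mid\mathcal D]$. Jensen's inequality gives
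$$
\mathbb E(\widehat\tau-\tau(P))^2\le\mathbb E(F-\tau(P))^2+\Pr(\mathcal E^c). \tag{7}
$$
By Chebyshev's inequality, a Poisson variable with mean at most $h/2$ exceeds $h$ with probability at most $2/h$. Thus $\Pr(\mathcal E^c)\le4/n\le1/S$. The risk is also at most $4$, so it is $\lesssim r$.

4. *Lower bound.* Mean squared error is at least squared bias. Theorems 2 and 3 therefore give
$$
R(n,m,d,\epsilon)\gtrsim\min\{1,S^{-1}\}+\min\{1,x^2\}\ge r .
$$

The causal clause is Lemma 1. ∎

### Proof of Theorem 2

Let $\theta=\min\{1,S^{-1/2}\}$. Under both $P_0$ and $P_1$, take $X=1$, $A\sim\operatorname{Bernoulli}(\epsilon)$, and $Y=0$ when $A=0$. Let $\mu_{11}$ equal $1/2$ under $P_0$ and $(1+\theta)/2$ under $P_1$. Both laws lie in $\mathcal M_{d,\epsilon}$, and their targets $\tau_0,\tau_1$ differ by $\theta/2$.

The two laws share $P_{XA}$. Hence the likelihood ratio $\Lambda$ of $(\mathcal D,U)$ under $P_1$ against $P_0$ satisfies
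$$
\mathbb E_0[\Lambda^2]=(1+\epsilon\theta^2)^n\le e .
$$
If a rule $T$ has worst-case risk $\Delta^2$, Cauchy–Schwarz gives
$$
\frac\theta2=\mathbb E_0[\Lambda(T-\tau_0)]-\mathbb E_1[T-\tau_1]\le(\sqrt e+1)\Delta\le3\Delta .
$$
Thus $\Delta^2\ge\theta^2/36$. ∎

### Proof of Theorem 3

1. *Parameters.* Put $C_1=C_0+3$. Choose a numerical integer $q_0\ge2$ such that $81q^2(e/9)^q\le1/(2C_1)$ for all $q\ge q_0$. Set
$$
q=\max\{q_0,\lceil2\ell\rceil\},\qquad b=\min\Big\{\frac1d,\ \frac\ell{80N\epsilon q^2}\Big\}.
$$
Then (5) holds, and the error term in Lemma 5 is at most $b/(2C_1)$. Since $\ell\ge1$, we have $q\asymp\ell$, and therefore
$$
\min\{1,x\}\lesssim(d-1)b\le1 .
$$

2. *Random masses.* Draw $v_1,\dots,v_{d-1}$ independently, with $\Pr(v_j=v)=|w_v|/W$. Lemma 4(a) gives $\mathbb Ev_j\le C_0$, so
$$
\mathbb EQ_j\le\mathbb EQ=2+(d-1)b\,(1+4\epsilon\,\mathbb Ev_1)\le C_1 .
$$
By Jensen's inequality, $\mathbb E[1/Q_j]\ge1/C_1$.

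3. *Switching the cells in turn.* For $0\le i\le d-1$, let $P^{(i)}$ be the random law (6) with
$$
y_j=\mathbf 1\{w_{v_j}<0\}\ \text{ for }j\le i,\qquad y_j=\mathbf 1\{w_{v_j}>0\}\ \text{ for }j>i .
$$
The laws $P^{(j-1)}$ and $P^{(j)}$ differ only in $y_j$. In the notation of Lemma 5,
$$
B(P^{(j)})-B(P^{(j-1)})=\operatorname{sign}(w_{v_j})\,\big[B(P_{v_j,0})-B(P_{v_j,1})\big].
$$
Given $(v_i)_{i\ne j}$, the expectation of the right side is $1/W$ times the sum in Lemma 5. Consequently,
$$
\mathbb E\big[B(P^{(j)})-B(P^{(j-1)})\big]\ge\frac1W\Big(\frac b{C_1}-\frac b{2C_1}\Big)\ge\frac b{2C_0C_1}.
$$

4. *Summation.* The increments telescope, and every $P^{(i)}$ lies in $\mathcal M_{d,\epsilon}$. Hence
$$
2\sup_{P\in\mathcal M_{d,\epsilon}}|B(P)|\ge\mathbb E\big[B(P^{(d-1)})-B(P^{(0)})\big]\ge\frac{(d-1)b}{2C_0C_1}\gtrsim\min\{1,x\}.
$$
∎

### Proof of Proposition 1

Measurability and range follow as for Algorithm 1, so only the upper risk bound needs proof. If $S<e^{4096}$, the output $0$ has risk at most $1\le e^{4096}r$.

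Assume $S\ge e^{4096}$. Then $n/4\le h_0\le h_1\le h_2\le3h_1$ and $h_2\ge N/3$. Hence $n\lesssim u\le t$, $t\gtrsim N$, $L\ge4$, and $4k_0\le D\le12k_0$, so that $D\asymp L\asymp\ell$.

Extend each pool by independent records, which makes all prefix counts independent Poisson variables. The overflow probability is at most $6/h_0\lesssim1/S$. By Lemma 3 and (7), it suffices to verify (4) with $\beta\lesssim1/\ell$ and $\Gamma\lesssim\sqrt S/\ell$.

1. *Pilot probability.* Fix an arm and an occupied cell. Put $z=\lambda/D$ and $\pi=\Pr(J\le k_0)$, where $J\sim\operatorname{Poi}(4k_0z)$. Markov's inequality gives $1-\pi\le4z$. For $z\ge1$, it also gives
$$
\pi\le2^{k_0}\,\mathbb E\,2^{-J}=2^{k_0}e^{-2k_0z}\le e^{-k_0z}.
$$

2. *Coefficients.* All roots of $z\mapsto\mathsf T_L(1-2z)$ are positive, so its coefficients alternate in sign. Their absolute values therefore sum to $\mathsf T_L(3)\le6^L\le e^{2L}$, and the constant coefficient is $1$. It follows that $\sum_h|c_h|\le e^{2L}$, and that $|1-\mathsf T_L(1-2z)|\le e^{2L}z^L\le e^{3Lz}$ for $z\ge1$. Combining this with step 1 and with $|\mathsf T_L|\le1$ on $[-1,1]$ gives
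$$
\pi\,|1-\mathsf T_L(1-2z)|\le2\qquad(z\ge0).
$$

3. *First condition in (4).* Since $\mathbb E[(K)_h]=\lambda^h$,
$$
1-\lambda\,\mathbb E\gamma=\pi E_L(z)+(1-\pi)e^{-\lambda}.
$$
Steps 1 and 2 now give
$$
\lambda\,|1-\lambda\,\mathbb E\gamma|\le\frac D{L^2}+\frac{4\lambda^2e^{-\lambda}}D\lesssim\frac1\ell .
$$

4. *Second condition in (4).* For $h\le L$ we have $(K)_h/D^h\le e^{LK/D}$, so
$$
|\gamma-g_0(K)|\le2\,e^{2L+LK/D}\,\mathbf 1\{J\le k_0\}.
$$
Moreover,
$$
\mathbb Ee^{2LK/D}=\exp\big(\lambda(e^{2L/D}-1)\big)\le e^{4Lz},\qquad
\lambda^2+\lambda^3+\lambda^4\le D^4(1+z)^4\le D^4e^{Lz}.
$$
Step 1 gives $\pi e^{5Lz}\le e^{5L}$ for every $z\ge0$. Therefore
$$
(\lambda^2+\lambda^3+\lambda^4)\,\mathbb E[(\gamma-g_0(K))^2]\le4D^4e^{9L}\lesssim\ell^4S^{9/1024}\lesssim\frac{\sqrt S}\ell .
$$
∎

## References

[S] The source manuscript on minimax estimation of a treatment contrast from complete and auxiliary records; Theorem 1 ("Uniform annotation frontier") and Algorithm 1. The copy consulted shows no title or authors.

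A. Adibi and P. Krysta (2026). Optimal Rényi and logarithmic additive functional entropy estimation. arXiv:2610.28999.

L. D. Brown and M. G. Low (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics* 24.

CausalSmith (2026). Working paper CSWP-2026-022. Cited as reported in [S].

J. Jiao, K. Venkat, Y. Han, and T. Weissman (2015). Minimax estimation of functionals of discrete distributions. arXiv:1406.6956.

C. Ma, B. Zhu, J. Jiao, and M. J. Wainwright (2022). Minimax off-policy evaluation for multi-armed bandits. arXiv:2101.07781.

A. Orlitsky, A. T. Suresh, and Y. Wu (2016). Estimating the number of unseen species: A bird in the hand is worth log n in the bush. arXiv:1511.07428.

Y. Polyanskiy and Y. Wu (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

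J. Tan and V. Syrgkanis (2026). CausalSmith: A formally grounded, self-improving agentic framework for automated research in causal inference. arXiv:2607.22511.

G. Valiant and P. Valiant (2010). A CLT and tight lower bounds for estimating entropy. *Electronic Colloquium on Computational Complexity*, TR10-179.

Y. Wu and P. Yang (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. arXiv:1407.0381.

Z. Zeng, S. Balakrishnan, Y. Han, and E. H. Kennedy (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
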